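\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\betavec}{\boldsymbol{\beta}}
\newcommand{\zerovec}{\boldsymbol{0}}
\newcommand{\onevec}{\boldsymbol{1}}
\newcommand{\bvec}{\boldsymbol{b}}
\newcommand{\evec}{\boldsymbol{e}}
\newcommand{\uvec}{\boldsymbol{u}}
\newcommand{\vvec}{\boldsymbol{v}}
\newcommand{\wvec}{\boldsymbol{w}}
\newcommand{\yvec}{\boldsymbol{y}}
\newcommand{\zvec}{\boldsymbol{z}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf A Two-Factor Proof of the Local Optimality Theorems for Lasso Sign Recovery}
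\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A screening design can be judged by the probability that the lasso returns the correct sign for every effect. Stallrich, Young, Weese, Smucker and Edwards gave conditions under which a small common positive correlation beats orthogonality when the signs are known, and under which orthogonality is locally optimal when they are unknown. Their proof differentiates Normal integrals of arbitrary dimension twice. We give a short proof of both theorems. A symmetry argument reduces them to experiments with two factors, where three elementary calculations remain. The argument also gives more: the same condition makes orthogonality locally optimal among all correlation matrices, not only those with a common correlation. The original conditions are printed as weak inequalities, and we show that they must be read as strict.
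\end{abstract}

\noindent{\it Keywords:} $\text{E}(s^2)$-criterion; Orthogonal design; Plackett's identity; Screening experiments; Variable selection

\section{Introduction}

In a screening experiment, $p$ factors are varied over $n$ runs in order to find the $k$ that affect the response. When the data are to be analyzed with the lasso, one would like to know which correlations between the design columns make a correct answer most likely. Orthogonality is the obvious candidate, but its merit depends on whether the directions of the effects are known beforehand.

We work with the model $\yvec=\beta_0\onevec+\X\betavec+\evec$, where $\evec\sim N(\zerovec,\I)$ and $\X$ is an $n\times p$ matrix with entries $\pm1$. The active set $\cA=\{j:\beta_j\neq0\}$ has $k$ elements and its complement $\cI$ has $q=p-k$. An estimator \emph{recovers the sign} if its sign vector, zeros included, equals $\sign(\betavec)$.

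\subsection{Background}

\cite{booth} ranked designs by $\text{E}(s^2)$, the mean squared inner product of two columns. \cite{weese} found by simulation that positive inner products help when effect directions are known. On the analysis side, \cite{zhao} and \cite{wainwright} studied sign recovery through the lasso's KKT conditions, and \cite{lee} used those conditions to describe the selection event exactly.

\cite{stallrich} made the sign recovery probability itself a design criterion. Their main result, stated as their Theorems 2 and 3, concerns correlation matrices with a common off-diagonal entry $c$. Under one explicit condition, the known-sign criterion has a positive derivative at $c=0$. Under another, the unknown-sign criterion has a local maximum there. Their proof applies the Leibniz rule to $k$- and $q$-dimensional integrals, differentiates two determinants and two quadratic forms twice, averages over signs using moments up to order four, and integrates the resulting quartic polynomials. \cite{young} use the criteria to compare designs, and \cite{han} base a construction on the known-sign theorem. We are aware of no other proof of either theorem.

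\subsection{Contributions and Overview}

Our proof lets all $\binom p2$ correlations vary separately. In this larger space the unknown-sign criterion is unchanged when a single column is negated, a symmetry that is lost if the correlations are held equal. It forces every mixed second derivative at the identity matrix to vanish. We can therefore move one correlation at a time, and the other $p-2$ factors drop out.

Invariance arguments are classical in optimal design \citep{pukelsheim}. This particular invariance is Theorem 1 of \cite{stallrich}, who also examine $k=2$ in their study of log concavity. What we add is that the two-factor case determines the required derivatives for every $p$ and $k$. Apart from the KKT conditions, the only result we quote is the identity of \cite{plackett} for the bivariate Normal distribution.

Section~\ref{sec:criteria} defines the criteria and Section~\ref{sec:main} states the results. Section~\ref{sec:examples} treats equality in the two conditions, and Section~\ref{sec:summary} summarizes. The proofs are in Section~\ref{sec:proofs}, after the references.

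\section{Sign Recovery Criteria}\label{sec:criteria}

For a design with balanced columns, the lasso depends on the data only through $\C=n^{-1}\X^T\X$ and $\wvec=n^{-1/2}\X^T\yvec$. After $\sqrt n$ is absorbed into the effects and the tuning parameter $\lambda>0$, the estimator is
\begin{equation}\label{eq:lasso}
\hat{\bvec}=\argmin_{\bvec}\ \tfrac12\bvec^T\C\bvec-\wvec^T\bvec+\lambda\|\bvec\|_1,
\qquad \wvec\sim N(\C\betavec,\C).
\end{equation}
As in \citet[Section 3]{stallrich}, we let $\C=(c_{ij})$ be any positive definite correlation matrix and put
\[
\phi_\lambda(\C\mid\betavec)=P\{\sign(\hat{\bvec})=\sign(\betavec)\}.
\]
Subscripts $\cA$ and $\cI$ select subvectors and submatrices, and $\zvec=\sign(\betavec_\cA)$. The following facts are known, and we prove them for completeness.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $\phi_\lambda(\Q\C\Q^T\mid\Q\betavec)=\phi_\lambda(\C\mid\betavec)$ for every signed permutation matrix $\Q$.
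\item[(b)] If $\C$ is block diagonal, $\phi_\lambda$ is the product of its values on the blocks.
\item[(c)] $\phi_\lambda(\C\mid\betavec)$ is smooth in $\C$ and equals $P\{\sign(\uvec)=\zvec\}\,P\{|\vvec|\le\lambda\onevec\}$, where
\[
\uvec\sim N(\betavec_\cA-\lambda\C_\cA^{-1}\zvec,\ \C_\cA^{-1}),\qquad
\vvec\sim N(\lambda\C_{\cI\cA}\C_\cA^{-1}\zvec,\ \C_\cI-\C_{\cI\cA}\C_\cA^{-1}\C_{\cA\cI}).
\]
A condition on an empty vector has probability one.
\end{enumerate}
\end{lemma}

Fix an effect size $\beta>0$. The known-sign criterion $\Phi_\lambda(\C)$ is the average of $\phi_\lambda(\C\mid\betavec)$ over all supports of size $k$, with $\betavec_\cA=\beta\onevec$. The unknown-sign criterion $\Phi^\pm_\lambda(\C)$ also averages over $\betavec_\cA\in\{-\beta,\beta\}^k$. With $\J=\onevec\onevec^T$, their restrictions to completely symmetric matrices are
\[
\psi_\lambda(c)=\Phi_\lambda\big((1-c)\I+c\J\big),\qquad
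\psi^\pm_\lambda(c)=\Phi^\pm_\lambda\big((1-c)\I+c\J\big).
\]
For such matrices Lemma~\ref{lem:basic}(a) shows that all supports contribute equally, as do $\zvec$ and $-\zvec$. By Lemma~\ref{lem:basic}(c), these are therefore the functions $\psi_\lambda(c\mid k,\beta)$ and $\psi_\lambda^\pm(c\mid k,\beta)$ of \cite{stallrich}.

\section{Local Optimality at $\C=\I$}\label{sec:main}

Write $g$ and $G$ for the standard Normal density and distribution function, and set
\begin{gather*}
\tau=\beta-\lambda,\qquad r=\frac{g(\tau)}{G(\tau)},\qquad h=\frac{\lambda g(\lambda)}{2G(\lambda)-1},\\
R=r\left(\beta+\lambda+\lambda^2\tau-\left[\frac{\beta^2-\lambda^2}{2}+\beta\lambda\right]r\right).
\end{gather*}

\subsection{Two factors}

For $m=0,1,2$, let $f_m(t)$ be the value of $\phi_\lambda$ for two factors with correlation $t$, when $m$ of the effects equal $\beta$ and the others are zero.

\begin{lemma}\label{lem:two}
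We have $f_0'(0)=f_1'(0)=0$ and $f_2'(0)/f_2(0)=r(2\lambda-r)$. Moreover,
\[
\frac{f_0''(0)}{f_0(0)}=4h^2,\qquad
\frac{f_1''(0)}{f_1(0)}=2(1-\lambda^2)h,\qquad
\frac{f_2''(0)}{f_2(0)}=-2R.
\]
\end{lemma}

\subsection{Any number of factors}

There are $\binom q2$ inactive pairs, $kq$ mixed pairs and $\binom k2$ active pairs. Summing $f_m''(0)/\{2f_m(0)\}$ over all of them gives
\[
\Delta=qh\big[k(1-\lambda^2)+(q-1)h\big]-\binom k2R.
\]
Let $\overline{c}$ and $\overline{c^2}$ be the means of $c_{ij}$ and $c_{ij}^2$ over $i<j$. Let $P_0=G(\tau)^k[2G(\lambda)-1]^q>0$, which is $\phi_\lambda(\I\mid\betavec)$ for every $\betavec$ in the two averages.

\begin{theorem}\label{thm:main}
Let $p\ge2$, $1\le k\le p$ and $\beta,\lambda>0$. As $\C\to\I$ through correlation matrices,
\begin{align*}
\Phi_\lambda(\C)/P_0&=1+\binom k2r(2\lambda-r)\,\overline{c}+O(\|\C-\I\|^2),\\
\Phi^\pm_\lambda(\C)/P_0&=1+\Delta\,\overline{c^2}+O(\|\C-\I\|^3).
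\end{align*}
In particular, $\I$ is a strict local maximum of $\Phi_\lambda^\pm$ if $\Delta<0$, and a strict local minimum if $\Delta>0$.
\end{theorem}

Setting every $c_{ij}=c$ gives Theorems 2 and 3 of \cite{stallrich}.

\begin{corollary}\label{cor:main}
Let $2\le k\le p$ and $\beta,\lambda>0$.
\begin{enumerate}
\item[(a)] $\psi_\lambda'(0)>0$ if and only if
\begin{equation}\label{eq:known}
2\lambda>g(\tau)/G(\tau).
\end{equation}
In that case $\psi_\lambda(c)>\psi_\lambda(0)$ for all small $c>0$.
\item[(b)] $(\psi^\pm_\lambda)'(0)=0$ for every $\lambda$ (also when $k=1$). The point $c=0$ is a strict local maximum of $\psi_\lambda^\pm$ if
\begin{equation}\label{eq:unknown}
\frac{q}{\binom k2}\,h\big[k(1-\lambda^2)+(q-1)h\big]<R,
\end{equation}
and a strict local minimum if the reverse strict inequality holds.
\end{enumerate}
\end{corollary}

\textbf{Remark 1} Condition \eqref{eq:unknown} is a balance between three kinds of pairs. With unknown signs, a small correlation between two inactive factors always helps. One between an active and an inactive factor helps if $\lambda<1$ and hurts if $\lambda>1$. One between two active factors hurts if $R>0$.

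\textbf{Remark 2} For a balanced design, $\overline{c^2}=\text{E}(s^2)/n^2$. Under \eqref{eq:unknown}, the unknown-sign criterion is thus a decreasing function of $\text{E}(s^2)$ up to second order.

\section{Examples on the Boundary}\label{sec:examples}

\cite{stallrich} print \eqref{eq:known} and \eqref{eq:unknown} as weak inequalities and leave $k\ge2$ implicit. At equality the derivative on which their argument rests is zero. The next result shows that the printed statements fail there, so Corollary~\ref{cor:main} is their correct form. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:boundary}
\begin{enumerate}
\item[(a)] If $k=1$, or if $2\lambda=r$ (as happens for $\beta=\lambda=1/\sqrt{2\pi}$), then $\psi_\lambda'(0)=0$. If $2\lambda=r$ and $p=k=2$, no $c>0$ improves on $c=0$.
\item[(b)] For $p=3$ and $k=2$, there is a value $\beta=\lambda>0$ at which the two sides of \eqref{eq:unknown} are equal and $c=0$ is not a local maximum of $\psi_\lambda^\pm$.
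\end{enumerate}
\end{proposition}

\section{Summary}\label{sec:summary}

The local optimality theorems for lasso sign recovery are statements about pairs of factors. This observation gives:
\begin{enumerate}
\item \textbf{A short proof of both theorems.} No integral of dimension above two is computed.
\item \textbf{A stronger conclusion.} Under \eqref{eq:unknown}, orthogonality is locally optimal among all correlation matrices, with no appeal to log concavity.
\item \textbf{Sharp conditions.} Neither inequality can be weakened to allow equality.
\end{enumerate}
These results are local, like the original ones. They do not address the global conjectures of \cite{stallrich}, and they do not rank supersaturated designs, whose singular correlation matrices stay away from $\I$.

\begin{thebibliography}{10}

\bibitem[Booth and Cox(1962)]{booth}
Booth, K. H. V. and Cox, D. R. (1962), ``Some systematic supersaturated designs,'' \textit{Technometrics}, 4, 489--495.

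\bibitem[Han et~al.(2026)]{han}
Han, S., Mylona, K., Gilmour, S., and Borrotti, M. (2026), ``Sequential supersaturated screening experiments,'' arXiv:2609.37756.

\bibitem[Lee et~al.(2016)]{lee}
Lee, J. D., Sun, D. L., Sun, Y., and Taylor, J. E. (2016), ``Exact post-selection inference, with application to the lasso,'' \textit{The Annals of Statistics}, 44, 907--927.

\bibitem[Plackett(1954)]{plackett}
Plackett, R. L. (1954), ``A reduction formula for normal multivariate integrals,'' \textit{Biometrika}, 41, 351--360.

\bibitem[Pukelsheim(2006)]{pukelsheim}
Pukelsheim, F. (2006), \textit{Optimal Design of Experiments}, SIAM.

\bibitem[Stallrich et~al.(2023)]{stallrich}
Stallrich, J. W., Young, K., Weese, M. L., Smucker, B. J., and Edwards, D. J. (2023), ``An optimal design framework for lasso sign recovery,'' arXiv:2303.16843 (numbering as in the revised version).

\bibitem[Wainwright(2009)]{wainwright}
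Wainwright, M. J. (2009), ``Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (lasso),'' \textit{IEEE Transactions on Information Theory}, 55, 2183--2202.

\bibitem[Weese et~al.(2017)]{weese}
Weese, M. L., Edwards, D. J., and Smucker, B. J. (2017), ``Powerful supersaturated designs when effect directions are known,'' \textit{Journal of Quality Technology}, 49, 265--277.

\bibitem[Young et~al.(2023)]{young}
Young, K., Weese, M. L., Stallrich, J. W., Smucker, B. J., and Edwards, D. J. (2023), ``A graphical comparison of screening designs using support recovery probabilities,'' arXiv:2311.12685.

\bibitem[Zhao and Yu(2006)]{zhao}
Zhao, P. and Yu, B. (2006), ``On model selection consistency of lasso,'' \textit{Journal of Machine Learning Research}, 7, 2541--2563.

\end{thebibliography}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:basic}}

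(a) Replacing $(\bvec,\wvec,\betavec,\C)$ by $(\Q\bvec,\Q\wvec,\Q\betavec,\Q\C\Q^T)$ preserves both the objective and the model in \eqref{eq:lasso}, and $\sign(\Q\bvec)=\Q\sign(\bvec)$.

(b) The objective is a sum over the blocks, and the blocks of $\wvec$ are independent.

(c) The objective is strictly convex. Its minimizer is characterized by the KKT conditions: $(\wvec-\C\hat{\bvec})_j$ equals $\lambda\sign(\hat b_j)$ if $\hat b_j\ne0$, and lies in $[-\lambda,\lambda]$ otherwise. So the sign is recovered exactly when
\[
\uvec=\C_\cA^{-1}(\wvec_\cA-\lambda\zvec)\quad\text{and}\quad \vvec=\wvec_\cI-\C_{\cI\cA}\uvec
\]
satisfy $\sign(\uvec)=\zvec$ and $|\vvec|\le\lambda\onevec$. These vectors are jointly Normal and, since $\betavec_\cI=\zerovec$, have the stated laws. They are independent because $\text{Cov}(\vvec,\wvec_\cA)=\C_{\cI\cA}-\C_{\cI\cA}\C_\cA^{-1}\C_\cA=\zerovec$. Each probability is the integral over a fixed set of a nondegenerate Normal density whose parameters are smooth in $\C$, so it is smooth by dominated convergence. \qed

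\subsection{Proof of Lemma \ref{lem:two}}

Let $G_2(x,y;\rho)$ be the standard bivariate Normal distribution function with correlation $\rho$, and put $d=(y-\rho x)/\sqrt{1-\rho^2}$. Then
\begin{equation}\label{eq:plackett}
\frac{\partial G_2}{\partial x}=g(x)G(d),\qquad
\frac{\partial G_2}{\partial\rho}=\frac{g(x)g(d)}{\sqrt{1-\rho^2}}.
\end{equation}
The first formula follows by conditioning on the first coordinate. The second, whose right side is the bivariate density, is the identity of \cite{plackett}. We apply Lemma~\ref{lem:basic}(c) in each case.

\textbf{No active factor.} Here $f_0(t)$ is the probability of $[-\lambda,\lambda]^2$ under correlation $t$. Using \eqref{eq:plackett} at the four corners,
\[
f_0'(t)=\frac{e^{-\lambda^2/(1+t)}-e^{-\lambda^2/(1-t)}}{\pi\sqrt{1-t^2}}=4\lambda^2g(\lambda)^2\,t+O(t^3).
\]
Since $f_0(0)=[2G(\lambda)-1]^2$, we get $f_0'(0)=0$ and $f_0''(0)/f_0(0)=4h^2$.

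\textbf{One active factor.} Here $u\sim N(\tau,1)$ and $v\sim N(\lambda t,1-t^2)$. Put $t=\tanh\theta$, so that $(1\pm t)/\sqrt{1-t^2}=e^{\pm\theta}$ and $\theta=t+O(t^3)$. Then
\begin{align*}
f_1(t)&=G(\tau)\big[G(\lambda e^{\theta})+G(\lambda e^{-\theta})-1\big]\\
&=G(\tau)\big[2G(\lambda)-1+\lambda(1-\lambda^2)g(\lambda)\,t^2+O(t^4)\big].
\end{align*}
Hence $f_1'(0)=0$ and $f_1''(0)/f_1(0)=2(1-\lambda^2)h$.

\textbf{Two active factors.} Put $s=\sqrt{1-t^2}$. The coordinates of $\uvec$ have mean $\beta-\lambda/(1+t)$, variance $s^{-2}$ and correlation $-t$. So $f_2(t)=G_2(a,a;-t)$ with $a=s[\beta-\lambda/(1+t)]$. Here $d=\tau+\beta t$ and $sa'=\lambda/(1+t)-\beta t$, and \eqref{eq:plackett} gives
\begin{equation}\label{eq:f2}
f_2'(t)=\frac{g(a)}{s}\left[2\left(\frac{\lambda}{1+t}-\beta t\right)G(\tau+\beta t)-g(\tau+\beta t)\right].
\end{equation}
Abbreviate $g=g(\tau)$ and $G=G(\tau)$. At $t=0$ the first factor has value $g$ and derivative $-\lambda\tau g$. The bracket has value $2\lambda G-g$ and derivative $(\beta+\lambda)(\beta g-2G)$. Therefore $f_2'(0)=g\,(2\lambda G-g)$ and
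\[
f_2''(0)=-2gG\,(\beta+\lambda+\lambda^2\tau)+g^2(\beta^2-\lambda^2+2\beta\lambda).
\]
Dividing by $f_2(0)=G^2$ gives $r(2\lambda-r)$ and $-2R$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

By Lemma~\ref{lem:basic}(c), both criteria are smooth functions of the $N=\binom p2$ variables $c_{ij}$, $i<j$, near zero. All derivatives below are taken at $\C=\I$.

\textbf{Part 1: Symmetry.} The vectors $\betavec$ averaged in $\Phi_\lambda^\pm$ are permuted among themselves when one coordinate is negated. By Lemma~\ref{lem:basic}(a), $\Phi_\lambda^\pm$ is therefore unchanged when all correlations involving one factor are negated. Doing this for factor $i$ shows that $\partial\Phi_\lambda^\pm/\partial c_{ij}$ equals its own negative. If $\{i,j\}\ne\{i',j'\}$, doing it for a factor that lies in exactly one of the two pairs shows the same for the mixed derivative. Thus
\[
\frac{\partial\Phi_\lambda^\pm}{\partial c_{ij}}=0,\qquad
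\frac{\partial^2\Phi_\lambda^\pm}{\partial c_{ij}\,\partial c_{i'j'}}=0.
\]

\textbf{Part 2: One correlation at a time.} Let $c_{ij}=t$ and let all other correlations be zero. If $m$ of the factors $i,j$ are active, Lemma~\ref{lem:basic}(a) and (b) give
\[
\phi_\lambda(\C\mid\betavec)/P_0=f_m(\pm t)/f_m(0).
\]
The sign is $+$ when the active effects are positive, and it never affects the second derivative at $t=0$. The proportions of supports with $m=0,1,2$ are $\binom q2/N$, $kq/N$ and $\binom k2/N$. By Lemma~\ref{lem:two},
\begin{align*}
\frac{\partial\Phi_\lambda}{\partial c_{ij}}&=\frac{P_0}{N}\binom k2r(2\lambda-r),\\
\frac{\partial^2\Phi^\pm_\lambda}{\partial c_{ij}^2}&=\frac{P_0}{N}\left[\binom q2 4h^2+2kq(1-\lambda^2)h-2\binom k2R\right]=\frac{2P_0\Delta}{N}.
\end{align*}
Taylor's theorem now gives both expansions. The last assertion follows because $\overline{c^2}=\|\C-\I\|^2/(2N)$ in the Frobenius norm. \qed

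\subsection{Proof of Corollary \ref{cor:main}}

Take $\C=(1-c)\I+c\J$ in Theorem~\ref{thm:main}, so that $\overline c=c$ and $\overline{c^2}=c^2$. For $k\ge2$, the coefficient $\binom k2r(2\lambda-r)$ is positive exactly under \eqref{eq:known}, and $\Delta/\binom k2$ is the left side of \eqref{eq:unknown} minus the right side. \qed

\subsection{Proof of Proposition \ref{prop:boundary}}

(a) The first claim is immediate from Theorem~\ref{thm:main}. If $p=k=2$, then $\psi_\lambda=f_2$, and by \eqref{eq:f2} its derivative at $c$ has the sign of
\[
\frac{2\lambda}{1+c}-2\beta c-\frac{g(\tau+\beta c)}{G(\tau+\beta c)}.
\]
We have $(g/G)'>-1$, because $1+(g/G)'(x)$ is the variance of a standard Normal variable conditioned to lie below $x$. The displayed expression is thus strictly decreasing in $c$. When $2\lambda=r$ it vanishes at $c=0$, so it is negative on $(0,1)$.

(b) With $\beta=\lambda$ we have $r=\sqrt{2/\pi}$, $R=1-(1-r\lambda)^2$ and $\Delta=2h(1-\lambda^2)-R$. Since $2G(\lambda)-1>2\lambda g(\lambda)$, we have $h<1/2$. As $\lambda\to0$, $h\to1/2$ and $\Delta\to1$. At $\lambda^2=1/3$ we have $0.45<r\lambda<1$, so $\Delta<2/3-(1-0.55^2)<0$. We can therefore fix $\lambda>0$ with $\lambda^2<1/3$ and $\Delta=0$.

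By Lemma~\ref{lem:basic},
\[
\psi_\lambda^\pm(c)=\tfrac12\big[f_2(c)B_+(c)+f_2(-c)B_-(c)\big],
\]
where $B_\pm(c)$ is the probability of $[-\lambda,\lambda]$ under $N(\mu_\pm,\sigma^2)$, with
\[
\mu_+=\frac{2\lambda c}{1+c},\qquad \mu_-=0,\qquad \sigma^2=1-\frac{2c^2}{1+c}.
\]
This probability equals $G((\lambda-\mu)/\sigma)+G((\lambda+\mu)/\sigma)-1$, which is even in $\mu$. Expanding it gives $B_\pm(c)/B_\pm(0)=1-h(\mu_\pm^2+\sigma^2-1)+O(c^4)$, where
\begin{align*}
\mu_+^2+\sigma^2-1&=(4\lambda^2-2)c^2+(2-8\lambda^2)c^3+O(c^4),\\
\mu_-^2+\sigma^2-1&=-2c^2+2c^3+O(c^4).
\end{align*}
By Lemma~\ref{lem:two}, $f_2(\pm c)/f_2(0)=1\pm\alpha c-Rc^2\pm\eta c^3+O(c^4)$, with $\alpha=r(2\lambda-r)$ and some constant $\eta$. Multiplying and averaging,
\[
\psi_\lambda^\pm(c)/P_0=1+\Delta c^2-2h(1-2\lambda^2+\alpha\lambda^2)c^3+O(c^4).
\]
Here $\Delta=0$ and $\alpha>-r^2>-1$, so $1-2\lambda^2+\alpha\lambda^2>1-3\lambda^2>0$. Hence $\psi_\lambda^\pm(c)>\psi_\lambda^\pm(0)$ for all negative $c$ close to zero. \qed

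\end{document}
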